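# The Limits of Self-Verifying Reflection When Difficulty Is Inherited

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning models reflect by verifying each step, resampling the rejected ones, and tracing back after repeated failure. Yu et al. proved that resampling takes a number of attempts linear in the chain length $n$ when all correct states are equally difficult. We ask how far this extends when each state inherits the difficulty of its parent. In our example, the probit of the planner's success rate follows a hidden Gaussian walk with downward drift $\nu$ and step deviation $\sigma$, where $0<\nu\le\sigma\le1/4$. Suppose that $n$ is large enough and the verifier has no false positives. Then the optimal budget over all search procedures is $\Theta(n(1+\nu^4/\sigma^6))$. Reflective trace-back search needs $\exp(\Omega(\nu^2/\sigma^{8/3}))$ attempts, however its width varies with depth. A single width attains this exponent up to a constant, apart from a factor $O(n^2/\sigma^2)$ in the budget. For $\nu=\sigma=n^{-1/2}$, resampling costs $\exp(\Theta(n))$, the best trace-back search costs $\exp(\Theta(n^{1/3}))$, and the optimum is $\Theta(n^2)$. The lower bounds hold even for a perfect verifier.

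## 1 Introduction

Reflection lets a reasoning model reject parts of its own chain of thought (CoT) and try again. Yu et al. [1] reduce this behavior to two procedures. The *reflective Markov thought process* (RMTP) resamples a step until the verifier accepts it. *Reflective trace-back search* (RTBS) also abandons a state after $m$ failed attempts, where $m$ is called the width. In their simplified task, RMTP improves accuracy whenever the verifier beats chance, and it reaches an answer in linearly many attempts. They suggest improving RTBS further by adapting the width to the number of remaining steps [1, Appendix C.2].

That task makes all correct states equally difficult. Its authors point out that real states differ, so repeated rejections are evidence of a state that the model handles poorly. They call this a *posterior risk* [1, Appendix C.5], and their formulas renew the risk at every state. However, a state is mostly a copy of its parent, so its difficulty may persist. Changes too small to notice in one step can then accumulate along the CoT.

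We study two questions about this situation: 1) how well RTBS can do with the best choice of widths, and 2) how well any procedure can do using the same verdicts. To obtain sharp answers, we make one change to the task of [1]. The planning ability now follows a hidden random walk along each chain.

Our findings, for verifiers without false positives and long enough chains, are as follows. 1) RTBS needs a stretched-exponential budget once the drift $\nu$ is well above $\sigma^{4/3}$, and no schedule of widths avoids this. 2) Every procedure needs order $1+\nu^4/\sigma^6$ attempts per step. 3) A procedure with one checkpoint attains that order, by using rejection counts to judge whole blocks of steps. The lower bounds also hold with false positives. So does the third finding, if $\nu^4/\sigma^6$ is at least a large multiple of $\log n$ and the verifier meets the two conditions of [1, Theorem 1].

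Overall, the example identifies a cost of reflection that better verification cannot remove: the cost of learning which correct steps lead to easier states.

## 2 Related works

**Theory of reflection and backtracking.** The closest work is [1], whose task and procedures we use. Rohatgi et al. [2] use stochastic backtracking to control the errors of a process verifier. Wolf et al. [3] relate the benefit of reflection to its ability to locate early mistakes. Azarmehr et al. [4] find the optimal way to rewind a fully observed Markov chain. They also give a polynomial upper bound under independent evaluation noise and an exponential lower bound under adversarial noise. In this paper the noise is independent, and our bounds on the optimal budget match up to constants.

**Search in random trees.** The cost of finding a high path in a branching random walk has been studied with exactly observed increments [5, 6, 7, 8]. We borrow from this literature the counting of successful vertices in a depth-first search [7, Proposition 3.1] and the division of a path into windows [8]. Noisy search has been analyzed for independent coins [9] and for one Brownian path [10]. Branching at a position-dependent rate, as in RTBS, also appears in models of evolution [11]. In this paper the increments are hidden, and the controller chooses both the tree and the measurements.

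**Detecting small changes.** Xiong et al. [12] report that the change in a language model's recoverability between adjacent steps is hard to resolve, while the cumulative change from the root is measurable. Enlarging a change before testing it is also an established idea in noisy evolution strategies [13]. Our procedure follows this principle, and we prove that a suitable block length makes it optimal in order. The matching lower bound uses the classical recursion for Gaussian data on trees [14] and the transport method of Marton and Talagrand [15, 16].

## 3 Reflective reasoning with inherited difficulty

### 3.1 Reasoning formulation

As in [1], reasoning starts from a query at depth $0$ and ends at an answer at depth $n$. A state is *positive* if every step leading to it is correct, and *negative* otherwise. We give each state $S$ a hidden *ease* $X_S$, which is $0$ at the query. Let $\Phi$ be the standard normal distribution function.

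An **attempt** at a state $S$ of depth less than $n$ draws fresh independent standard normals $W$ and $Z$. It produces a child $S'$ with

$$X_{S'}=X_S-\nu+\sigma Z,\qquad 0<\nu\le\sigma\le\tfrac14,$$

together with a verdict, determined as follows.

- If $S$ is positive, the step is correct when $X_S+W>0$, which has probability $\Phi(X_S)$. The verifier rejects a correct step with probability $e_-$ and accepts an incorrect one with probability $e_+$.
- If $S$ is negative, so is $S'$, and the verifier rejects with probability $f$.

Each verdict uses fresh randomness. We assume $e_-+e_+<1$, and call the verifier *sound* if $e_+=0$. At a positive state of ease $x$, let

$$\beta(x)=(1-e_-)\Phi(x),\qquad p(x)=e_++(1-e_--e_+)\Phi(x).$$

These are the probabilities of a correct accepted step and of any accepted step. We write $\alpha=1-p(0)$ for the rejection rate at the query. Setting $\nu=\sigma=0$ would recover the task of [1] with planning ability $\mu=1/2$.

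### 3.2 Procedures for reflection

A **controller** knows all parameters but observes only verdicts. It may make each attempt at any generated state of depth less than $n$, even one whose step was rejected. Its *accuracy at budget $T$* is the probability that it returns a positive answer within $T$ attempts. Let $T^*$ be the least budget at which some controller has accuracy at least $1/2$.

**RTBS with a width schedule.** Fix widths $m_0,\dots,m_{n-1}\in\{1,2,\dots,\infty\}$. At a state of depth $t$, RTBS makes up to $m_t$ attempts and enters each accepted child at once. It returns to the parent when these attempts have all failed, and it stops at the first accepted answer. RMTP is the case in which all widths are infinite. Let $T_{\rm RTBS}$ be the least budget at which some schedule has accuracy at least $1/2$.

**Audited reflection.** This controller keeps one checkpoint, initially the query, and has integer parameters $L$ and $k$. While the checkpoint is more than $L$ steps from an answer, it repeats the following *trial*.

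1. Run RMTP from the checkpoint for $L$ accepted steps.
2. Make $k$ attempts at the state reached, recording only how many are accepted.
3. If at least $kp(0)$ are accepted, move the checkpoint to that state.

It then finishes with one run of RMTP. When $e_+>0$, we also screen individual steps, as described in Appendix B.2.

## 4 Theoretical results

The results depend on two combinations of the parameters:

$$K=\frac{\nu}{\sigma^{4/3}},\qquad B=\frac{\nu^4}{\sigma^6}.$$

The positive constants $c,C,C_0$, and those implicit in asymptotic notation, depend only on $(e_-,e_+,f)$. The values of $c$ and $C$ may change from line to line.

**Theorem 1.** *In the above task, RTBS satisfies the following bounds.*

- *For every verifier and every width schedule, the accuracy at budget $T$ is at most*
$$3T^2\exp\!\big(-\min\{K,\nu n\}^2/2048\big).$$
- *For a sound verifier, $T_{\rm RTBS}\le(n/\sigma)^2\exp(C(1+K^2))$. This is attained with unlimited attempts at the query and one common width elsewhere.*

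*In particular, $T_{\rm RTBS}=\exp(\Theta(K^2))$ if the verifier is sound and $\log(n/\sigma)\le K^2\le\nu^2n^2$.*

**Theorem 2.** *There is a constant $C_0$ such that the following hold whenever $\nu n\ge C_0\sqrt{\log(n/\sigma)}$.*

- *For every verifier, $T^*\ge\max\{n,\,10^{-4}nB\}$.*
- *Suppose that the verifier is sound, or that $f>\alpha$ and $B\ge C_0\log n$. Then audited reflection has accuracy at least $1/2$ at budget $Cn(1+B)$, so $T^*=\Theta(n(1+B))$.*

The derivations are in Appendices A and B.

**Example.** Take a perfect verifier and $\nu=\sigma=n^{-1/2}$. The budgets needed for accuracy $1/2$ are:

| Procedure | Budget |
|---|---|
| RMTP | $\exp(\Theta(n))$ |
| RTBS with the best width schedule | $\exp(\Theta(n^{1/3}))$ |
| Best controller | $\Theta(n^2)$ |

The last two rows follow from the theorems. For the first, the ease along an RMTP run is an unconditioned random walk. By Kolmogorov's inequality, it stays within $4$ of $-t/\sqrt n$ at all depths $t$ with probability at least $15/16$. On this event, the smallest acceptance probability along the run is $\exp(-n/2+O(\sqrt n))$.

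**Can an adaptive width repair trace-back search?** A width that depends only on depth cannot. Take a sound verifier, $\sigma=n^{-a}$ and $\nu=n^{-b}$, with $0<a\le b<1$. By Theorem 1, some schedule has a polynomial budget exactly when $b\ge4a/3$, and then a common width already suffices. By Theorem 2, the optimal budget is always polynomial, and it is linear exactly when $b\ge3a/2$.

**Where does the cost $\nu^4/\sigma^6$ come from?** Random variation can cancel the drift over about $L=\sigma^2/\nu^2$ steps. Recognizing a block in which this happened requires measuring the ease to precision $\sigma\sqrt L$. That takes about $1/(\sigma^2L)$ attempts, or $B$ per step. Theorem 2 shows that sharing measurements among branches saves at most a constant factor.

**Is the cost due to the drift alone?** It also requires the ease to be hidden. With a sound verifier and visible ease, a controller could keep only accepted children of nonnegative ease. Each attempt would succeed with probability at least $\beta(0)\Phi(-1)$, giving a linear budget.

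## 5 Conclusion and Discussion

We determined what reflection costs in a task with inherited difficulty. The linear budget of [1] does not extend to this task in general, even for a perfect verifier and an arbitrary controller. Trace-back search can be superpolynomially worse than the optimum under every width schedule. Under the conditions of Theorem 2, treating rejections as measurements closes this gap.

**Limitations and future work.** The task is a constructed example, and we have not tested it against trained transformers. The exponent for RTBS is derived for the probit link, and the lower bound for all controllers uses the Gaussian structure. We do not determine leading constants, treat $\nu>\sigma$, or give matching upper bounds for every unsound verifier.

## Appendix A. Derivation of Theorem 1

Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The standard bounds on the Gaussian Mills ratio give

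$$x_-\le(\log\beta)'(x)\le1+x_-.\tag{1}$$

We sample in advance the whole tree of attempts allowed by the schedule. The edge into a vertex $w$ carries its increment $Z_w$ and an independent uniform variable $U_w\in[0,1]$. If the parent is positive and has ease $x$, the attempt is correct and accepted exactly when $U_w\le\beta(x)$.

Call a vertex *open* if every attempt on its path is correct and accepted. Until it stops, RTBS enters the open vertices in depth-first order and skips none. This remains true if it also spends attempts on negative states.

### A.1 Proof of the lower bound

The claimed bound exceeds $1$ if $\min\{K,\nu n\}<8$, so assume otherwise. Since $\nu\le\sigma$, we have $\sigma^{-2/3}\ge K^2\ge64$. Define

$$\ell=\lfloor\sigma^{-2/3}/64\rfloor,\qquad g=\nu\ell/2,\qquad s=\min\{K,\nu n/4\}.$$

Then $\ell\ge\sigma^{-2/3}/128$ and $g\le1/128$. A descendant $w$ of $v$ at distance $j\le\ell$ *deviates from $v$* if $|X_w-X_v+\nu j|>g$.

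**Lemma 1.** *Suppose that RTBS enters an open vertex $v$ with $X_v\ge-s$. Given everything generated up to that time, the probability that it enters an open vertex deviating from $v$ within budget $T$ is at most $2Te^{-K^2/2048}$.*

*Proof.* We consider only $v$ and its descendants within distance $\ell$, and write $|w|$ for the distance from $v$. Put $\beta_{\rm lo}=\beta(X_v-3g)$ and $\beta_{\rm hi}=\beta(X_v+g)$. Every nondeviating vertex $u$ satisfies $\beta_{\rm lo}\le\beta(X_u)\le\beta_{\rm hi}$.

Call an edge *sure* if its uniform variable is at most $\beta_{\rm lo}$. For $w\ne v$, let $\mathcal L(w)$ be the set of vertices $u$ that precede $w$ in depth-first order and whose path from $v$ uses only sure edges and edges of the path to $w$. This set includes $v$, and it depends only on the uniform variables off the path to $w$.

Suppose that $w$ is the first deviating open vertex entered, and that it is entered within the budget. We show by induction on depth that every $u\in\mathcal L(w)$ is open, and hence entered before $w$. This is clear for ancestors of $w$. For any other $u$, the parent lies in $\mathcal L(w)$, so it is open and was entered before $w$. The parent therefore does not deviate, and the sure edge into $u$ is correct and accepted.

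Consequently, this $w$ satisfies three conditions:

1. $|\mathcal L(w)|\le T$.
2. Every uniform variable on the path from $v$ to $w$ is at most $\beta_{\rm hi}$.
3. $w$ deviates from $v$.

For a fixed $w$, these events depend on disjoint sets of variables and are independent. The third has probability at most $2e^{-g^2/(2\sigma^2\ell)}=2e^{-\nu^2\ell/(8\sigma^2)}$. The probability in the lemma is thus at most

$$2e^{-\nu^2\ell/(8\sigma^2)}\Big(\frac{\beta_{\rm hi}}{\beta_{\rm lo}}\Big)^{\ell}\sum_{w\ne v}\beta_{\rm lo}^{|w|}\,\Pr\big(|\mathcal L(w)|\le T\big).\tag{2}$$

The sum is the expected number of vertices $w\neq v$ that are joined to $v$ by sure edges and have $|\mathcal L(w)|\le T$. For such a vertex, $|\mathcal L(w)|$ is its number of predecessors in the tree of sure edges. Distinct vertices have distinct values in $\{1,\dots,T\}$, so the sum is at most $T$, whatever the widths are.

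By (1) and the bound $1+s+3g\le2K$,

$$\ell\log\frac{\beta_{\rm hi}}{\beta_{\rm lo}}\le4g\ell(1+s+3g)\le4\nu\ell^2K\le\frac{\nu^2\ell}{16\sigma^2}.$$

Hence (2) is at most $2Te^{-\nu^2\ell/(16\sigma^2)}\le2Te^{-K^2/2048}$. ∎

RTBS makes attempts at no more than $T$ vertices. The event of Lemma 1 therefore occurs for some vertex with probability at most $2T^2e^{-K^2/2048}$. In addition, some attempt at a state of ease below $-s$ is correct with probability at most $Te^{-s^2/2}$.

Suppose that neither happens and that RTBS returns a correct answer. Every state before the answer on its path then has ease at least $-s$. Divide the first $n-1$ steps into $\lceil(n-1)/\ell\rceil$ windows of length at most $\ell$. The end of each window does not deviate from its start, so the ease at depth $n-1$ is at most

$$-\nu(n-1)+g\Big(\frac{n-1}{\ell}+1\Big)\le-\frac{\nu n}{2}+1<-s.$$

This is a contradiction. The accuracy is therefore at most $2T^2e^{-K^2/2048}+Te^{-s^2/2}$, which gives the first part of Theorem 1. ∎

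### A.2 Proof of the upper bound

Let $\eta=\sigma^{2/3}$ and $H=\max\{K,1\}$, so that $\nu^2/\sigma^2\le H^2\eta\le1$. Set

$$r=9H^2\eta,\qquad m=\lceil e^r/\beta(-H)\rceil\le e^{CH^2},\qquad\lambda(x)=m\beta(x).$$

We use width $m$ everywhere except at the query. Thus $\lambda(x)$ is the mean number of accepted children of a state of ease $x$.

We have $e^r\le\lambda(-H)\le2e^r$, and (1) gives $\lambda(-H-1)\le e^{-H}\lambda(-H)<e^r$. So there is an $x_1\in[-H-1,-H]$ with $\lambda(x_1)=e^r$.

Call a state other than the query *winning* if an accepted path leads from it to depth $n$.

**Lemma 2.** *At any depth, a positive state of ease $x$ is winning with probability at least*

$$\psi(x)=(1-e^{-\eta})e^{-V(x)},\qquad V(x)=4\eta^{-2}(x_1-x)_+^2.$$

*Proof.* For a function $u$, write $\bar u(x)=\mathbb E\,u(x-\nu+\sigma Z)$. Let $d=(x_1-x)_+$ and $b=\nu+\eta d$. Shifting the mean of $\sigma Z$ by $b$ and applying Jensen's inequality gives

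$$\log\frac{\bar\psi(x)}{\psi(x)}\ge V(x)-\mathbb E\,V(x+\eta d+\sigma Z)-\frac{b^2}{2\sigma^2}.$$

Since $\sigma^2=\eta^3$, the expectation is at most $4\eta^{-2}\big((1-\eta)^2d^2+\eta^3\big)$. Also $b^2/(2\sigma^2)\le H^2\eta+d^2/\eta$. Therefore

$$\log\frac{\bar\psi(x)}{\psi(x)}\ge\frac{3d^2}{\eta}-(4+H^2)\eta.$$

By (1),

$$\log\lambda(x)\ge r-3Hd-\frac{d^2}2\ge r-\frac94H^2\eta-\frac{2d^2}{\eta}.$$

Adding these bounds gives $\lambda\bar\psi\ge e^\eta\psi\ge\psi/(1-\psi)$.

Let $u_t(x)$ be the winning probability at depth $t$. Then $u_n=1$, and for $1\le t<n$,

$$u_t=1-(1-\beta\bar u_{t+1})^m\ge\frac{\lambda\bar u_{t+1}}{1+\lambda\bar u_{t+1}}.$$

Backward induction gives $u_t\ge\psi$. ∎

Call a state other than the query *high* if its ease is at least $x_1-9H\eta$, and *low* otherwise. By (1), low states have $\lambda\le1$. By Lemma 2, a high state is winning with conditional probability at least

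$$\delta=(1-e^{-\eta})e^{-324H^2},$$

given the history at its entry.

RTBS never leaves the subtree of a winning state, so it enters at most $n$ winning states. The expected number of high states entered is therefore at most $n/\delta$. Each attempt at the query enters a high state with probability at least $\beta(0)/2$. It follows that the expected number of attempts at the query and at high states is at most $Cmn/\delta$.

Each of these attempts starts at most one connected cluster of low states. Since $\lambda\le1$ there, the cluster has expected size at most $n$ and uses at most $mn$ attempts in expectation. The total expected cost is thus at most

$$Cm^2n^2/\delta\le n^2\sigma^{-2/3}e^{CH^2}.$$

The query is never abandoned, so the search ends with an answer, which is correct by soundness. Markov's inequality proves the second part of Theorem 1. The final statement follows from the two parts, together with $T_{\rm RTBS}\ge n\ge4$ when $K$ is bounded. ∎

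## Appendix B. Derivation of Theorem 2

### B.1 Proof of the lower bound

We strengthen the controller by showing it the *score* $X_S+W$ of every attempt. The scores determine which states are positive, so the controller can simulate any verifier with its own coins. The following proposition limits what it can gain by selection.

**Proposition 1 (Fourth-root bound).** *Suppose that a controller observes $T$ scores and then selects a generated state $v$, of depth $|v|\le n$. For every $z\ge0$,*

$$\Pr\Big(X_v+\nu|v|\ge\sqrt6\,\sigma^{3/2}n^{3/4}T^{1/4}+z\sigma\sqrt n\Big)\le e^{-z^2/2}.$$

We first bound how much a fixed set of measurements can reveal about individual increments.

**Lemma 3.** *Fix a finite rooted tree and the locations of $T$ scores. For each nonroot vertex $v$, let $\rho_v=1-\operatorname{Var}(Z_v\mid\text{scores})$. Then $\sum_v\rho_v^2\le\sigma^2T$.*

*Proof.* Let $N_v$ be the number of scores at $v$. Working up from the leaves, define

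$$J_v=N_v+\sum_{w\text{ child of }v}\kappa_w,\qquad\kappa_v=\frac{J_v}{1+\sigma^2J_v}.$$

Precisions of independent measurements add, and crossing an edge adds variance $\sigma^2$. So the scores in the subtree of $v$ amount to one Gaussian measurement of $X_v$ with precision $J_v$. They measure the ease of its parent with precision $\kappa_v$.

Revealing the parent's ease can only reduce the conditional variance of $Z_v$, and it makes all other scores irrelevant. Hence $1-\rho_v\ge1/(1+\sigma^2J_v)$, that is, $\rho_v\le\sigma^2\kappa_v$.

Moreover, $J_v-\kappa_v=\sigma^2J_v\kappa_v\ge\sigma^2\kappa_v^2$. The sum of the left side over nonroot vertices telescopes:

$$\sum_v(J_v-\kappa_v)=\sum_vN_v-\sum_{w\text{ child of the root}}\kappa_w\le T.$$

Thus $\sum_v\rho_v^2\le\sigma^4\sum_v\kappa_v^2\le\sigma^2T$. ∎

*Proof of Proposition 1.* We fix the controller's coins and proceed in three steps.

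**The posterior.** Let $\mathbf Z\in\mathbb R^T$ list the increments in order of creation. After removing the known drift, score $t$ is $\langle b_t,\mathbf Z\rangle+W_t$. Here $b_t$ is $\sigma$ times the indicator of the path to the chosen state, and it is determined by earlier scores. The posterior after $t$ scores is therefore Gaussian, with covariance

$$\Sigma_t=\Big(I+\sum_{i\le t}b_ib_i^\top\Big)^{-1}.$$

Put $D_t=\Sigma_{t-1}b_t/\sqrt{1+b_t^\top\Sigma_{t-1}b_t}$, and let $\zeta_t$ be the standardized prediction error of score $t$. The $\zeta_t$ are independent standard normals, and $D_t$ is a function of $\zeta_{<t}$. The usual Gaussian update gives

$$\mathbb E[\mathbf Z\mid\text{scores}]=\sum_{t\le T}D_t\zeta_t,\qquad\sum_{t\le T}D_tD_t^\top=I-\Sigma_T.$$

The matrix $\Sigma_T$ is the same as if the realized tree and locations had been fixed in advance. Lemma 3 therefore applies on every outcome to $\rho_e=\sum_tD_{t,e}^2$, where $e$ ranges over the edges.

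Let $\mathbf a$ be the indicator vector of the selected path, and let $G=\langle\mathbf a,\mathbf Z\rangle$. Then $X_v+\nu|v|=\sigma G$. Standardizing the posterior residual of $G$ gives one more independent standard normal $\zeta_{T+1}$, which we take to be a dummy variable if $\mathbf a=0$. We obtain

$$G=\sum_{t\le T+1}\gamma_t\zeta_t,\qquad\gamma_t=\langle\mathbf a,D_t\rangle\ \ (t\le T),\qquad\gamma_{T+1}=\sqrt{\mathbf a^\top\Sigma_T\mathbf a}.$$

On every outcome, $\sum_t\gamma_t^2=\|\mathbf a\|_2^2\le n$.

**Conditioning on a large gain.** Suppose that $q=\Pr(G\ge y)>0$, and let $\mathbb Q$ be the law conditioned on this event. Its relative entropy with respect to the original law is $\log(1/q)$.

Let $F_t$ be the conditional distribution function of $\zeta_t$ given $\zeta_{<t}$ under $\mathbb Q$. It is continuous. Hence, under $\mathbb Q$, the variable $\zeta_t'=\Phi^{-1}(F_t(\zeta_t))$ is standard normal and independent of $\zeta_{<t}$.

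Talagrand's inequality [16] states that the monotone coupling of a law on $\mathbb R$ with the standard normal has mean squared distance at most twice the relative entropy of that law with respect to the standard normal. With the chain rule for relative entropy, it gives

$$\mathbb E_{\mathbb Q}\sum_{t\le T+1}(\zeta_t-\zeta_t')^2\le2\log(1/q).\tag{3}$$

**A fourth moment.** Let $M=\sum_{t\le T}D_t\zeta_t'$. The polynomial $P(x,\rho)=x^4-6x^2\rho+3\rho^2$ satisfies $\mathbb E\,P(x+d\zeta,\rho+d^2)=P(x,\rho)$ for a standard normal $\zeta$. Applying this at each time gives $\mathbb E_{\mathbb Q}P(M_e,\rho_e)=0$. All moments are finite because $|D_{t,e}|\le1$. Therefore

$$\mathbb E_{\mathbb Q}M_e^4\le6\,\mathbb E_{\mathbb Q}[M_e^2\rho_e]\le6\big(\mathbb E_{\mathbb Q}M_e^4\big)^{1/2}\big(\mathbb E_{\mathbb Q}\rho_e^2\big)^{1/2}.$$

So $\mathbb E_{\mathbb Q}M_e^4\le36\,\mathbb E_{\mathbb Q}\rho_e^2$, and Lemma 3 yields $\mathbb E_{\mathbb Q}\|M\|_4^4\le36\sigma^2T$.

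Now write

$$G=\langle\mathbf a,M\rangle+\gamma_{T+1}\zeta'_{T+1}+\sum_{t\le T+1}\gamma_t(\zeta_t-\zeta_t').$$

The first term is at most $n^{3/4}\|M\|_4$ by Hölder's inequality. The second has mean zero under $\mathbb Q$, since $\gamma_{T+1}$ depends only on $\zeta_{\le T}$. We bound the third by Cauchy–Schwarz and (3). This gives

$$y\le\mathbb E_{\mathbb Q}G\le n^{3/4}(36\sigma^2T)^{1/4}+\sqrt{2n\log(1/q)}.$$

Taking $y=n^{3/4}(36\sigma^2T)^{1/4}+z\sqrt n$ proves the proposition. ∎

We now derive the first part of Theorem 2. Every answer needs $n$ attempts, so we may assume $B\ge1$. Let $T\le10^{-4}nB$, which implies $\sqrt6\,\sigma^{3/2}n^{3/4}T^{1/4}\le\nu n/4$. Pad the run to exactly $T$ attempts. Let $v$ be the parent of the returned answer, or the query if there is no answer.

Except with probability $Te^{-\nu^2n^2/32}$, every $W_t$ is at most $\nu n/4$. In that case, a correct answer requires $X_v\ge-\nu n/4$. As $n\ge4$, it then requires $X_v+\nu(n-1)\ge\nu n/2$. Proposition 1 with $z=\nu\sqrt n/(4\sigma)$ bounds the accuracy by

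$$e^{-\nu^2n/(32\sigma^2)}+Te^{-\nu^2n^2/32}.$$

Since $B\ge1$, we have $\nu^2n/\sigma^2\ge2\nu n$. Also $T\le n/\sigma^2$. Both terms are therefore below $1/4$ when $C_0$ is large. ∎

### B.2 Proof of the upper bound

We run audited reflection with

$$L=\Big\lfloor\min\Big\{\frac{\sigma^2}{\nu^2},\frac1{16\sigma^2}\Big\}\Big\rfloor\ge1,\qquad h=\sigma\sqrt L,\qquad k=\lceil C_1/h^2\rceil,$$

where $C_1$ is a large constant depending only on the verifier. These choices give

$$\nu L\le h\le\tfrac14,\qquad h^2\le1/B,\qquad k/L\le C(1+B).\tag{4}$$

**Sound verifiers.** A state of ease $x$ passes the audit with probability $A(x)=\Pr\big(\mathrm{Bin}(k,p(x))\ge kp(0)\big)$. We claim that, for large $C_1$,

$$A(x)\ge\tfrac14\quad(x\ge0),\qquad A(x)\le e^{-2x^2/h^2}\quad(x\le0).\tag{5}$$

The first bound follows from monotonicity and the fact that $\Pr(\mathrm{Bin}(k,p)\ge kp)>1/4$ whenever $p>1/k$ [17].

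For $-1\le x\le0$, we have $p(0)-p(x)\ge c|x|$, so Hoeffding's inequality gives $A(x)\le e^{-ckx^2}$. For $x\le-1$, let $w=\log(p(0)/p(x))=-\log(2\Phi(x))$, so that $w\ge x^2/2\ge1/2$. The multiplicative Chernoff bound gives

$$A(x)\le\exp\big(-kp(0)(w-1+e^{-w})\big)\le e^{-kp(0)w/5}\le e^{-ckx^2}.$$

This proves (5).

Let $z_j$ be the negative part of the ease of checkpoint $j$, divided by $h$. The acceptance of a step is independent of its increment. A trial from ease $x$ therefore ends at an ease $X$ with law $N(x-\nu L,h^2)$. By (4) and (5), a trial from checkpoint $j$ passes with probability

$$\pi_j\ge\tfrac14\Phi(-z_j-1)\ge ce^{-z_j^2}.$$

The next checkpoint is the end of a trial conditioned to pass. Using (5) again,

$$\mathbb E\big[e^{2z_{j+1}^2}\mid\text{checkpoint }j\big]=\frac{\mathbb E\big[A(X)e^{2X_-^2/h^2}\big]}{\pi_j}\le Ce^{z_j^2}.$$

Hence $\mathbb Ee^{2z_{j+1}^2}\le C(\mathbb Ee^{2z_j^2})^{1/2}$. Since $z_0=0$, induction shows that $\mathbb Ee^{2z_j^2}$ is bounded by a constant.

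At any given step of a run from checkpoint $j$, the ease satisfies $X_-\le h(z_j+1+|Z'|)$, where $Z'$ is centered normal with variance at most $1$. The conditional mean of $\exp(X_-^2/(16h^2))$ is thus at most $Ce^{z_j^2}$.

Given the checkpoint, the trials are independent and identically distributed, and their mean number is $1/\pi_j$. The checkpoint moves at most $n/L$ times, and the final run has at most $n$ steps. Wald's identity gives

$$\mathbb E[\text{number of trials}]\le\frac{Cn}{L},\qquad\mathbb E\sum_S\exp\Big(\frac{(X_S)_-^2}{16h^2}\Big)\le Cn,\tag{6}$$

where the sum counts every non-answer state on every run.

Advancing from ease $x$ takes $1/\beta(x)\le Ce^{x_-^2}\le C\exp(x_-^2/(16h^2))$ attempts in expectation. So the runs cost $O(n)$ in expectation, and the audits cost $O(nk/L)=O(n(1+B))$. The answer is correct by soundness, and Markov's inequality completes this case.

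**Verifiers with false positives.** Now assume $f>\alpha$ and $B\ge C_0\log n$. An accepted step at a positive state is correct with probability $\theta(x)=\beta(x)/p(x)$. This is nondecreasing in $x$, and $\theta(0)>1/2$ because $e_-+e_+<1$. Choose a constant $x_0\in(0,1]$ such that

$$\theta(-x_0)>\tfrac12,\qquad p(-x_0)>1-f.$$

We *screen* every accepted step of a run, unless it produces the answer. Screening makes $k'=\lceil C_2\log n\rceil$ attempts at the new state. The step is treated as rejected unless the accepted fraction is at least $\frac12\big(p(-x_0)+1-f\big)$. By Hoeffding's inequality, a large constant $C_2$ makes the error probability at most $n^{-2}$, both on negative states and on positive states of ease at least $-x_0$.

Consider an ideal process that makes the same kinds of attempts but changes two decisions. Its screening keeps exactly the positive states, and its audit always fails below ease $-x_0$. Its pass probability is $A(x)\mathbf 1\{x\ge-x_0\}$. This satisfies (5), because the arguments above for $x\ge-1$ did not use soundness.

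The derivation of (6) therefore applies to the ideal process. In expectation, it performs $O(n)$ screenings and makes $O(nk'+n(1+B))=O(nB)$ attempts.

Run the real and ideal processes on the same randomness. They agree until a screening errs on one of the two kinds of states above, or an ideal run reaches an ease below $-x_0$. The first event has probability $O(1/n)$. By (4) and (6), the second has probability at most

$$Cn\,e^{-x_0^2B/16}=O(1/n),$$

provided that $C_0\ge32/x_0^2$.

From a positive state of ease at least $-x_0$, the last accepted step is correct with probability at least $\theta(-x_0)$. At budget $C_3n(1+B)$, the real process thus has accuracy at least

$$\theta(-x_0)-O(1/n)-O(1/C_3).$$

The hypothesis of the theorem forces $n\ge4C_0$. Taking $C_0$ and $C_3$ large makes this accuracy at least $1/2$. ∎
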